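# LINK-ADDITIVE STOCHASTIC USER EQUILIBRIUM ON ACYCLIC NETWORKS: A CHARACTERIZATION AND A CLOSED-FORM CONVEX MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a link-additive stochastic user equilibrium (SUE), such as the probit model, each traveler perceives a random time on every link and takes a shortest path. We characterize the network loadings that arise in this way when the network is acyclic and all its paths are available. If no intermediate node lies on every path, the share of one link, as a function of the link times, determines the joint law of the errors up to node potentials. We then construct, on every acyclic network, a link-additive model that uses every path and has a closed-form loading computable in linearly many operations. It is the nested recursive logit model in which the parameter of each intermediate node is at least the sum of the parameters at the tails of its incoming links. This condition is also necessary if every node before the destination branches and none sends all its links to one intermediate node. The errors are dependent and their variances may decay exponentially along the network. On some networks such decay is unavoidable for every Markovian loading with finite variances.

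**Key words:** *stochastic user equilibrium; link-additive errors; Williams–Daly–Zachary theorem; nested recursive logit; convex model*

**Mathematics Subject Classification:** *90B15; 90B20; 90C25; 60E10*

## 1 Introduction

The stochastic user equilibrium (SUE) of Daganzo and Sheffi (1977) [4] describes travelers who minimize a perceived travel time. In its *link-additive* form, the perceived time of each link is random, and the perceived time of a path is the sum over its links. The standard example is the probit model. Its network loading is evaluated by simulation, as in Sheffi and Powell (1982) [19], or by approximation, as in Maher and Hughes (1997) [13]. The logit model instead attaches independent errors to whole paths. Dial (1971) [7] showed that its loading on an acyclic network takes only two passes over the links.

Both models have a convex formulation in the link times, which goes back to Daganzo (1982) [3]. Zhang, Zhang and Xiu (2019) [21] solved it by a projected conjugate gradient method. Their paper starts from link-additive perceived times, but turns to independent path errors to obtain an explicit objective function and gradient. This raises two questions. Which convex models come from link-additive perceived times? Can one keep link additivity and still compute as easily as with logit?

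For parallel links, the first question is answered by the theorem of Williams (1977) [20] and Daly and Zachary (1978) [6]; see McFadden (1981) [15]. That theorem varies the cost of each alternative separately. This is impossible in a general network, which may have exponentially more paths than links.

On the second question, Cardell (1997) [2] and Galichon (2022) [9] wrote the errors of the nested logit model as sums of independent terms along a tree. This covers networks whose paths do not merge before the destination. The network generalized extreme value model of Daly and Bierlaire (2006) [5] was applied to route choice by Papola and Marzano (2013) [18], and Mai et al. (2015) [14] developed the related nested recursive logit model. Oyama et al. (2022) [16] gave the corresponding equilibrium programs and algorithms. These models allow merging paths, but their derivations do not provide one law of link errors whose shortest paths reproduce the choice probabilities. In machine learning, Hazan et al. (2019) [10] used low-dimensional perturbations to obtain bounds and sequential samplers for logit probabilities.

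In this paper we answer both questions for acyclic networks in which all paths are available. Theorem 3.4 extends the Williams–Daly–Zachary theorem to these networks. Theorem 4.2 constructs link errors that generate the nested recursive logit model exactly, provided that at each intermediate node $v$
$$\theta_v\ \ge\ \sum_{a\text{ entering }v}\theta_{\text{tail of }a}.$$
For random utility with errors on whole paths, the usual nested logit condition asks only for the maximum in place of this sum. Theorem 5.3 shows that the sum is the exact threshold for errors on links, if every node before the destination branches and none sends all its links to one intermediate node. To our knowledge, neither the characterization nor a link-additive model with a linear-time closed form and positive probabilities for all paths was previously known on general acyclic networks.

We do not obtain a formula for probit. Our errors are dependent among links entering the same node, and they are small at nodes reached by many paths. Proposition 5.4 shows that other Markovian models cannot in general avoid this decay.

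Section 2 formulates the model. Section 3 proves the characterization. Section 4 constructs the closed-form model and its convex program. Section 5 studies the sharpness of the construction, and Section 6 gives examples.

## 2 Link-Additive Model Formulation

We first treat one origin-destination (OD) pair. Let $\mathcal G=[\mathcal N,\mathcal A]$ be a finite acyclic network with origin $o$, destination $d$ and $m\ge2$ links. Parallel links are allowed, and every node and link lies on a path from $o$ to $d$. Link $a$ goes from $a^-$ to $a^+$. The sets of links leaving and entering $v$ are $\mathrm{out}(v)$ and $\mathrm{in}(v)$. The set of *intermediate* nodes is $\mathcal N^\circ=\mathcal N\setminus\{o,d\}$.

Let $\mathcal K$ be the set of all paths from $o$ to $d$, and let $\delta_k\in\{0,1\}^{\mathcal A}$ be the incidence vector of $k\in\mathcal K$. For link times $t\in\mathbb R^{\mathcal A}$ put
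$$h(t)=\min_{k\in\mathcal K}\langle\delta_k,t\rangle .$$
Let $\chi(t)$ be the incidence vector of a shortest path, with ties broken by a fixed order. Then $h$ is concave and Lipschitz, and $\nabla h=\chi$ wherever the shortest path is unique.

**Definition 2.1.** A *loading* is a continuous map $y:\mathbb R^{\mathcal A}\to\operatorname{conv}\{\delta_k:k\in\mathcal K\}$. It is *link-additive* if there is a random vector $\xi\in\mathbb R^{\mathcal A}$, whose law does not depend on $t$, such that for every $t$ the shortest path under $t+\xi$ is almost surely unique and
$$y(t)=E[\chi(t+\xi)].\tag{2.1}$$
We then say that $\xi$ *generates* $y$. No independence or moment assumption is made.

A *cut node* is an intermediate node lying on every path. The cut nodes divide $\mathcal G$ into blocks in series, and shortest paths are found separately in each block. Hence $y$ is link-additive if and only if its part on each block depends only on the times in that block and is link-additive there. Blocks with one link are trivial. It therefore suffices to characterize link additivity on networks without cut nodes.

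Let $\mathcal C$ be the space of circulations, that is, of vectors $z\in\mathbb R^{\mathcal A}$ with
$$z_v:=\sum_{a\in\mathrm{out}(v)}z_a=\sum_{a\in\mathrm{in}(v)}z_a\qquad\text{for all }v\in\mathcal N .$$
In particular $z_o=0$. The complement $\mathcal C^\perp$ consists of the vectors $(\pi_{a^-}-\pi_{a^+})_a$ given by node potentials $\pi$. Adding such a vector to $t$ changes all path times by the same amount. Route choice thus depends only on the class of $t$ in
$$\mathcal E=\mathbb R^{\mathcal A}/\mathcal C^\perp ,$$
whose dual space is $\mathcal C$. By acyclicity, each class contains vectors with all coordinates arbitrarily large, so allowing negative times in Definition 2.1 is only a convenience.

Functions and distributions invariant under $\mathcal C^\perp$ are regarded as defined on $\mathcal E$. We write $e_a$ for the $a$th unit vector and $\partial_a$ for the derivative in that direction. We also define
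$$\partial_v=\sum_{a\in\mathrm{out}(v)}\partial_a,\qquad \mathcal D=\prod_{a\in\mathcal A}\partial_a,\qquad \mathcal Q=\prod_{v\in\mathcal N^\circ}\partial_v .$$
Derivatives are taken in the sense of distributions. If a loading is a gradient, $y=\nabla S$, then $S-\langle\delta_k,\cdot\rangle$ has its gradient in $\mathcal C$ and is invariant under $\mathcal C^\perp$. So $y$ and $\mathcal DS$ are defined on $\mathcal E$. The same holds for $\chi$ and $\mathcal Dh$.

A *tree* $T$ is a choice of one outgoing link at each node other than $d$. Let $L_v^T(t)$ be the time from $v$ to $d$ along $T$. The reduced times
$$r_a^T(t)=t_a+L^T_{a^+}(t)-L^T_{a^-}(t),\qquad a\notin T,$$
are linear coordinates on $\mathcal E$. In these coordinates $\partial_a=\partial/\partial r^T_a$ for $a\notin T$. Each $r^T$ maps the image of $\mathbb Z^{\mathcal A}$ onto the integer lattice, so all these coordinate systems define the same Lebesgue measure $dt$ on $\mathcal E$. Expanding the product $\mathcal Q$ gives
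$$\sum_{T\ni b}\ \prod_{a\in T\setminus\{b\}}\partial_a=\mathcal Q\qquad\text{for each }b\in\mathrm{out}(o).\tag{2.2}$$

Finally, fix a topological order $o=v_0,v_1,\dots,v_N=d$. For $1\le j\le N$, let $\mathcal A_j$ be the set of links from $\{v_0,\dots,v_{j-1}\}$ to $\{v_j,\dots,v_N\}$. Every path contains exactly one link of each $\mathcal A_j$.

## 3 Characterization of Link-Additive Loadings

We say that two links *compete* if no path contains both.

**Lemma 3.1.** *Suppose that $\mathcal G$ has no cut node.*

(i) *For each $\emptyset\ne B\subsetneq\mathcal A$, some $b\in B$ competes with some $a\notin B$.*

(ii) *If $\nu$ is a finite signed measure on $\mathcal E$ and $\partial_b\mathcal Q\nu=0$ for some link $b$, then $\nu=0$.*

*Proof.* The sets $\mathcal A_j$ cover $\mathcal A$, and any two links in one $\mathcal A_j$ compete. For $0<j<N$ some path avoids $v_j$, and one of its links lies in $\mathcal A_j\cap\mathcal A_{j+1}$. So the graph of the competition relation is connected, which is (i).

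By (i), every link is used by one path and avoided by another. The same is true of every intermediate node. Differences of incidence vectors of paths are circulations, so none of the linear forms $z_b$ and $z_v$, $v\in\mathcal N^\circ$, vanishes identically on $\mathcal C$. The hypothesis of (ii) says that the Fourier transform of $\nu$ satisfies
$$z_b\prod_{v\in\mathcal N^\circ}z_v\cdot\hat\nu(z)=0\qquad\text{on }\mathcal C.$$
The continuous function $\hat\nu$ thus vanishes on a dense set, and $\nu=0$. □

The next lemma uses the familiar decomposition of a cost space into the cones of optimal bases; compare [12].

**Lemma 3.2.** *Let $\mu_0$ be the unit mass at $0\in\mathcal E$. Then $\mathcal Dh=\mathcal Q\mu_0$.*

*Proof.* Let $I_T$ be the indicator of $\{t:r_a^T(t)>0\text{ for all }a\notin T\}$. This is the set on which $T$ is the unique tree of shortest paths to $d$. These sets partition $\mathcal E$ up to a null set. Each is an orthant in its own coordinates, so
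$$\Big(\prod_{a\notin T}\partial_a\Big)I_T=\mu_0 .$$
For $b\in\mathrm{out}(o)$ we have $\partial_bh=\chi_b=\sum_{T\ni b}I_T$ almost everywhere. Apply $\prod_{a\ne b}\partial_a$ and use (2.2). □

The operator $\mathcal D$ annihilates every function that does not depend on one of the link times. The following lemma shows that a simple boundary condition removes this large kernel.

**Lemma 3.3.** *Suppose that $\mathcal G$ has no cut node. Let $R$ be a Lipschitz function on $\mathbb R^{\mathcal A}$ with $\mathcal DR=0$. Suppose that its derivatives $\partial_aR$ have bounded Borel versions $g_a$ such that*
$$\lim_{s\to+\infty}g_a(t-se_b)=0\quad\text{for all }t\text{ and all competing links }a,b.\tag{3.1}$$
*Then $R$ is constant.*

*Proof.* Let $\Sigma\subset\mathbb R^{\mathcal A}$ be the support of the tempered distribution $\hat R$. Since $(\prod_az_a)\hat R=0$, every point of $\Sigma$ has a zero coordinate.

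Suppose that $\Sigma$ contains a nonzero point. Choose such a point $z^*$ with the fewest zero coordinates, and let $B=\{b:z^*_b=0\}$. Then $\emptyset\ne B\ne\mathcal A$. By Lemma 3.1 there are competing links $a\notin B$ and $b\in B$. The open set
$$U=\{z:z_c\ne0\text{ for all }c\notin B\}$$
contains $z^*$. A point of $\Sigma\cap U$ is nonzero, and its zero coordinates lie in $B$. By minimality they fill $B$. In particular,
$$\Sigma\cap U\subset\{z:z_b=0\}.\tag{3.2}$$

Choose a Schwartz function $\psi$ with $\hat\psi\in C_c^\infty(U)$ and $\hat\psi=1$ near $z^*$. Put $W=R*\psi$. The distribution $\hat W=\hat\psi\hat R$ has compact support, hence finite order. By (3.2), it is annihilated by some power of $z_b$ [11, Theorem 2.3.3]. Therefore $s\mapsto W(t-se_b)$ is a polynomial for every $t$.

On the other hand, $z_a\ne0$ on $U$, so $\psi=\partial_a\psi_1$ for a Schwartz function $\psi_1$. Hence $W=g_a*\psi_1$. By (3.1) and dominated convergence, $W(t-se_b)\to0$ as $s\to+\infty$. A polynomial with this limit is zero. Thus $W=0$, which contradicts $z^*\in\Sigma$.

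We conclude that $\Sigma\subset\{0\}$. So $R$ is a polynomial, and it is affine because it is Lipschitz. Each $g_a$ is then almost everywhere equal to a constant. Every link has a competitor, so integrating (3.1) against a test function shows that this constant is zero. □

**Theorem 3.4.** *Suppose that $\mathcal G$ has no cut node. A loading $y$ is link-additive if and only if the following three conditions hold.*

(i) *$y=\nabla S$ for some function $S$.*

(ii) *$y_b(t-se_b)\to1$ as $s\to+\infty$, for every $t$ and every link $b$.*

(iii) *There is a finite nonnegative measure $\mu$ on $\mathcal E$ such that*
$$\Big(\prod_{a\in\mathcal A}\partial_a\Big)S=\Big(\prod_{v\in\mathcal N^\circ}\partial_v\Big)\mu.\tag{3.3}$$

*In that case $\mu$ is unique, and it is the law in $\mathcal E$ of $-\xi$ for every $\xi$ that generates $y$. Moreover, among link-additive loadings, any one coordinate function $y_b$ determines $\mu$. It therefore determines the probability of every path at every $t$.*

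*Proof.* Suppose that $\xi$ generates $y$, and let $\mu$ be the law of $-\xi$ in $\mathcal E$. The function $S(t)=E[h(t+\xi)-h(\xi)]$ is finite because $h$ is Lipschitz. Dominated convergence gives $\nabla S=y$, which is (i). For each value of $\xi$, every shortest path under $t-se_b+\xi$ uses $b$ when $s$ is large. This gives (ii). Since $y=\chi*\mu$, Lemma 3.2 gives $\mathcal DS=(\mathcal Dh)*\mu=\mathcal Q\mu$, which is (iii).

Conversely, assume (i)–(iii). Represent each class in $\mathcal E$ by its element in $\mathcal C$, and set
$$\tilde S(t)=\int[h(t-u)-h(-u)]\,\mu(du),\qquad R=S-\tilde S .$$
Then $R$ is Lipschitz, and $g=y-\chi*\mu$ is a bounded version of its gradient. Lemma 3.2 and (3.3) give $\mathcal DR=0$.

Let $a$ and $b$ compete. Then $0\le y_a\le1-y_b$, so (ii) implies $y_a(t-se_b)\to0$. Also $(\chi_a*\mu)(t-se_b)\to0$ by dominated convergence. Lemma 3.3 now shows that $R$ is constant. Hence $y=\chi*\mu$ almost everywhere. Summing over $\mathrm{out}(o)$ shows that $\mu$ has mass one.

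Let $-\xi$ have law $\mu$, and fix $t$. The left derivative of $\tilde S$ in $t_a$ minus its right derivative equals the probability that some shortest path under $t+\xi$ uses $a$ and another does not. This difference is zero, because $\tilde S$ differs from $S$ by a constant. Since this holds for every $a$, the shortest path is almost surely unique. Differentiating $\tilde S$ then gives (2.1) at $t$.

Finally, (3.3) implies $\mathcal Dy_b=\partial_b\mathcal Q\mu$. By Lemma 3.1 (ii), $y_b$ determines $\mu$. □

**Remark 3.5.** For parallel links $\mathcal Q$ is the identity, and (iii) becomes the sign condition $\partial_2\cdots\partial_my_1\ge0$ of the Williams–Daly–Zachary theorem. In a network, the full mixed derivative of $S$ need not have a sign. The sign appears after one derivative is removed for each intermediate node.

The absence of cut nodes cannot be dropped from the uniqueness statement. Errors in different blocks can be coupled arbitrarily without changing the loading.

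## 4 A Closed-Form Link-Additive Model

In this section cut nodes are allowed. Give each node $v\ne d$ a parameter $\theta_v>0$, and write $\theta_a=\theta_{a^-}$ for a link $a$. The nested recursive logit model [14, 16, 18] is defined by $V_d=0$ and
$$V_v(t)=-\frac1{\theta_v}\ln\sum_{a\in\mathrm{out}(v)}e^{-\theta_v(t_a+V_{a^+}(t))},\qquad P_a(t)=e^{-\theta_a(t_a+V_{a^+}(t)-V_{a^-}(t))}.\tag{4.1}$$
A path $k$ has probability $\prod_{a\in k}P_a(t)>0$. By the chain rule the resulting loading is $y^\theta=\nabla V_o$. Equal parameters give the logit model. The allocation parameters of [16], when positive, only translate $t$, so we omit them.

We write $X\sim G(\lambda)$ if $\Pr\{X>s\}=\exp(-e^{\lambda s})$. Equivalently, $e^{\lambda X}$ is standard exponential. The mean of $X$ is $-\gamma/\lambda$, where $\gamma$ is Euler's constant, and its variance is $\pi^2/(6\lambda^2)$.

Let $X_i\sim G(\lambda)$ be independent, let $c_i$ be constants, and put $V=-\lambda^{-1}\ln\sum_ie^{-\lambda c_i}$. The standard properties of a minimum of exponential variables give
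$$\min_i(c_i+X_i)-V\sim G(\lambda),\qquad \Pr\{i\text{ attains the minimum}\}=e^{-\lambda(c_i-V)}.\tag{4.2}$$
The minimizing index is almost surely unique and is independent of the minimum.

Formula (4.2) cannot be iterated directly in a network, because all links entering a node share the random remaining time from that node. The next lemma provides link errors that cancel this dependence exactly. Its case $n=1$ is the result of [2, 9].

**Lemma 4.1.** *Let $\lambda_1,\dots,\lambda_n>0$ and $\theta\ge\lambda_1+\dots+\lambda_n$. There is a random vector $Y\in\mathbb R^n$ with the following property. If $X\sim G(\theta)$ is independent of $Y$, then $Y_1+X,\dots,Y_n+X$ are independent and $Y_i+X\sim G(\lambda_i)$.*

*Proof.* Put $\alpha_i=\lambda_i/\theta$ and $\alpha=\sum_i\alpha_i\le1$. Let $Z_1,\dots,Z_n$ be independent with $\Pr\{Z_i>z\}=\exp(-z^{\alpha_i})$. Then $\theta^{-1}\ln Z_i\sim G(\lambda_i)$.

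Write $Z=\rho U$ with $\rho=Z_1$ and $U_1=1$. The change of variables has Jacobian $\rho^{n-1}$. So the conditional density of $\rho$ given $U=u$ is
$$p(r\mid u)=c(u)\,r^{\alpha-1}\prod_{i=1}^n\exp(-u_i^{\alpha_i}r^{\alpha_i}),\qquad r>0,$$
where $c(u)$ is a normalizing constant.

Since $\alpha\le1$, every factor is completely monotone in $r$, and hence so is the product. By Bernstein's theorem, a completely monotone function on $(0,\infty)$ is the Laplace transform of a nonnegative measure on $[0,\infty)$ [8, Section XIII.4]. As $p(\cdot\mid u)$ has integral one, it follows that
$$p(r\mid u)=\int_{(0,\infty)}we^{-wr}\,\nu_u(dw)$$
for a probability measure $\nu_u$. The Laplace transform of $\nu_u$ at $r$ is $\int_r^\infty p(s\mid u)\,ds$, which is continuous in $u$. So $\nu_u$ is weakly continuous in $u$ and defines a probability kernel.

Draw $U$ from its marginal law, then draw $W$ from $\nu_U$, and set $Y_i=\theta^{-1}\ln(U_i/W)$. Let $X\sim G(\theta)$ be independent of $(U,W)$. Given $U=u$, the variable $e^{\theta X}/W$ has density $p(\cdot\mid u)$. Hence the vector
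$$\big(e^{\theta(Y_i+X)}\big)_{i}=(e^{\theta X}/W)\,U$$
has the law of $Z$. □

**Theorem 4.2.** *Suppose that*
$$\theta_v\ge\sum_{a\in\mathrm{in}(v)}\theta_a\qquad\text{for all }v\in\mathcal N^\circ.\tag{4.3}$$
*Then there is a random vector $\xi$ with mean zero, whose blocks $(\xi_a)_{a\in\mathrm{in}(v)}$ are independent for different nodes $v$, such that the following hold for every $t$.*

(i) *The tree of shortest paths to $d$ under $t+\xi$ is almost surely unique. Its outgoing links at different nodes are independent, and it contains link $a$ with probability $P_a(t)$.*

(ii) *The expected shortest perceived time from any node $v$ to $d$ is $V_v(t)$.*

*In particular, path $k$ is shortest with probability $\prod_{a\in k}P_a(t)$, and $\xi$ generates $y^\theta$. Condition (4.3) can be met on every acyclic network, by taking $\theta_v$ to be $\theta_o$ times the number of paths from $o$ to $v$.*

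*Proof.* For $a\in\mathrm{in}(d)$, take independent variables $Y_a\sim G(\theta_a)$. For $v\in\mathcal N^\circ$, take $(Y_a)_{a\in\mathrm{in}(v)}$ from Lemma 4.1 with $\lambda_a=\theta_a$ and $\theta=\theta_v$. Choose all these blocks independently. Their law does not involve $t$.

Fix $t$. Let $L_v$ be the shortest time from $v$ to $d$ under $t+Y$, and put
$$X_a=Y_a+L_{a^+}-V_{a^+}(t).$$
Bellman's equation reads
$$L_v=\min_{a\in\mathrm{out}(v)}\big(t_a+V_{a^+}(t)+X_a\big).\tag{4.4}$$
Let $J_v$ be the minimizing link. We prove the following statement for $j=N,N-1,\dots,1$.

> The variables $X_a$, $a\in\mathcal A_j$, and $J_{v_i}$, $j\le i<N$, are mutually independent, and $X_a\sim G(\theta_a)$.

For $j=N$ this holds because $X_a=Y_a$ on $\mathcal A_N=\mathrm{in}(d)$.

Assume the statement for $j$, and let $v=v_{j-1}$. Then $\mathrm{out}(v)\subset\mathcal A_j$. By (4.2) and (4.4), the link $J_v$ is almost surely unique and equals $a$ with probability $P_a(t)$. It is independent of
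$$X:=L_v-V_v(t)\sim G(\theta_v).$$
The pair $(J_v,X)$ is a function of $(X_a)_{a\in\mathrm{out}(v)}$, so it is independent of the remaining variables in the statement.

Suppose that $v\ne o$. All the variables considered so far depend only on the blocks of $v_j,\dots,v_N$. They are therefore independent of the block of $v$. For $a\in\mathrm{in}(v)$ we have $X_a=Y_a+X$. By Lemma 4.1, these variables are independent with laws $G(\theta_a)$. Being functions of $X$ and the block of $v$, they are jointly independent of $J_v$ and the remaining variables. Since
$$\mathcal A_{j-1}=(\mathcal A_j\setminus\mathrm{out}(v))\cup\mathrm{in}(v),$$
the statement holds for $j-1$. In the last step, where $v=o$, we obtain the independence of all the $J_v$. This proves (i) with $Y$ in place of $\xi$.

With the convention $1/\theta_d=0$, the construction gives $EY_a=-\gamma/\theta_{a^-}+\gamma/\theta_{a^+}$. Put $\xi=Y-EY$. This adds $\gamma/\theta_v$ to every path from $v$ to $d$, so (i) is preserved. Since $EL_v=V_v(t)-\gamma/\theta_v$, (ii) follows.

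Finally, the number of paths from $o$ to $v$ is the sum, over $a\in\mathrm{in}(v)$, of the number of paths from $o$ to $a^-$. This proves the last assertion. □

We now return to the equilibrium problem on a general road network. Each OD pair $w$ has demand $D_w$ and uses all paths of a fixed acyclic subnetwork with $m_w$ links. Choose parameters satisfying (4.3) on each subnetwork. Let $V^w$ be the value (4.1) at its origin, and put $y^w=\nabla V^w$.

Assume that each link time function $t_a(x_a)$ is continuous, strictly increasing and unbounded on $[0,\infty)$, as the Bureau of Public Roads functions are. Let $t_a^0=t_a(0)$, and let $x_a(\cdot)$ be the inverse function.

**Corollary 4.3.** *With the link errors of Theorem 4.2, the SUE link flow is unique. It equals $x(t^*)$, where $t^*$ is the unique solution of the strictly convex program*
$$\min_{t\ge t^0}\ H(t):=-\sum_wD_wV^w(t)+\sum_a\int_{t_a^0}^{t_a}x_a(s)\,ds.\tag{4.5}$$
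*The first sum and its gradient are evaluated exactly with $O(\sum_wm_w)$ arithmetic operations, exponentials and logarithms.*

*Proof.* By Theorem 4.2, the SUE condition is $x=\sum_wD_wy^w(t(x))$. In terms of $t=t(x)\ge t^0$, it says that
$$\nabla H(t)=x(t)-\sum_wD_wy^w(t)=0.$$
The rest follows the argument in [21]; see also [3, 16]. Each $V^w$ is concave and Lipschitz, while the integrals are strictly convex and superlinear. So (4.5) has a unique solution $t^*$.

If $t_a^*>t_a^0$, then $\partial_aH(t^*)=0$. If $t_a^*=t_a^0$, then $\partial_aH(t^*)\ge0$ by optimality and $\partial_aH(t^*)\le0$ because $x_a(t_a^0)=0$. Thus $t^*$ is the unique zero of $\nabla H$.

One backward pass computes (4.1), and one forward pass distributes the demand according to the $P_a$. This gives the operation count. □

**Remark 4.4.** For $a,b\in\mathrm{in}(v)$, the construction gives
$$\operatorname{Cov}(\xi_a,\xi_b)=\frac{\pi^2}6\Big(\frac{\mathbf 1_{\{a=b\}}}{\theta_a^2}-\frac1{\theta_v^2}\Big).$$
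Any other positive definite covariance matrix $M$, such as that of a probit model, can be matched by a finite mixture. Multiply all parameters by a constant so large that $M-\operatorname{Cov}\xi=\sum_{i=1}^mu_iu_i^T$ for some vectors $u_i$. Then add to $\xi$ an independent vector chosen uniformly from the $2m$ vectors $\pm\sqrt m\,u_i$. The new errors have covariance $M$. Their loading is an average of $2m$ translates of $y^\theta$ and costs $O(m^2)$ operations.

## 5 Sharpness of the Parameter Condition

We now use Theorem 3.4 to decide when $y^\theta$ is generated by any law of link errors at all. Let $n_v=|\mathrm{out}(v)|$, and define a function on $\mathcal E$ by
$$f_\theta=\Big[\prod_{v\ne d}\ \prod_{j=1}^{n_v-1}(j\theta_v+\partial_v)\Big]\prod_{a\in\mathcal A}P_a .\tag{5.1}$$
Each derivative $\partial_bV_v$ is a polynomial in the probabilities $P=(P_a)$. By (4.1), so is each $\partial_b\ln P_a$. Consequently, every derivative of a monomial in $P$ is that monomial times a polynomial in $P$. In particular $f_\theta$ is an explicit polynomial in $P$.

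**Lemma 5.1.** *For all positive parameters, $f_\theta$ is integrable and $\mathcal DV_o=\mathcal Qf_\theta$. For every complex circulation $z$ with $\operatorname{Re}z_a>-\theta_a$ for all $a$,*
$$\int_{\mathcal E}e^{-\langle z,t\rangle}f_\theta(t)\,dt=\Phi(z):=\frac{\prod_{a\in\mathcal A}\Gamma(1+z_a/\theta_a)}{\prod_{v\in\mathcal N^\circ}\Gamma(1+z_v/\theta_v)},\tag{5.2}$$
*and the integral converges absolutely.*

*Proof.* By (4.1), $t$ is equivalent modulo $\mathcal C^\perp$ to $(-\theta_a^{-1}\ln P_a)_a$. Conversely, take any positive probability vector on each $\mathrm{out}(v)$. The times $-\theta_a^{-1}\ln P_a$ then give $V\equiv0$ and reproduce these probabilities. So $t\mapsto P$ is a diffeomorphism from $\mathcal E$ onto a product of open simplices, and
$$e^{-\langle z,t\rangle}=\prod_aP_a^{z_a/\theta_a}.$$

To find the Jacobian, fix a tree $T$ and represent $t$ with $t_b=0$ for $b\in T$. If $a\notin T$ and $b\in T$ both leave $v$, then
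$$\ln(P_a/P_b)=-\theta_v(t_a+V_{a^+}-V_{b^+}).$$
The last two terms involve only links leaving later nodes. So the Jacobian matrix of these log ratios is triangular, with diagonal entries $-\theta_v$.

On the simplex at $v$, the volume element of the log ratios is $dP_v/\prod_{a\in\mathrm{out}(v)}P_a$, where $dP_v=\prod_{a\in\mathrm{out}(v)\setminus T}dP_a$. Hence
$$dt=\frac{\prod_{v\ne d}\theta_v^{1-n_v}\,dP_v}{\prod_aP_a}.$$
Dirichlet's integral now gives, with absolute convergence,
$$\int_{\mathcal E}e^{-\langle z,t\rangle}\prod_aP_a^{c_a}\,dt=\prod_{v\ne d}\theta_v^{1-n_v}\,\frac{\prod_{a\in\mathrm{out}(v)}\Gamma(c_a+z_a/\theta_v)}{\Gamma\big(\sum_{a\in\mathrm{out}(v)}c_a+z_v/\theta_v\big)}\tag{5.3}$$
whenever $c_a+\operatorname{Re}z_a/\theta_a>0$ for all $a$. Every derivative of the monomial is bounded by a constant times the monomial. We may therefore integrate by parts: applying $\partial_a$ to the monomial multiplies the integral by $z_a$.

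Take $c_a=1$ for all $a$. Since $\Gamma(n+s)=\Gamma(1+s)\prod_{j=1}^{n-1}(j+s)$ and $z_o=0$, we obtain (5.2). The case $z=0$ shows that $f_\theta$ is integrable with integral one.

Next put $p_T=\prod_{a\in T}P_a$. The values of a circulation outside $T$ can be prescribed freely. So there is a small real circulation $z^0$ with $z_a^0>0$ for $a\notin T$ and $z_a^0>-\theta_a$ for $a\in T$. For $\operatorname{Re}z=z^0$, formula (5.3) gives
$$\int_{\mathcal E}e^{-\langle z,t\rangle}p_T\,dt=\frac{\Phi(z)}{\prod_{a\notin T}z_a}.$$
Thus $(\prod_{a\notin T}\partial_a)p_T$ and $f_\theta$, after multiplication by $e^{-\langle z^0,t\rangle}$, are integrable and have the same Fourier transform. They are therefore equal.

For $b\in\mathrm{out}(o)$ we have $\partial_bV_o=P_b=\sum_{T\ni b}p_T$. Applying $\prod_{a\ne b}\partial_a$ and using (2.2) gives $\mathcal DV_o=\mathcal Qf_\theta$. □

**Theorem 5.2.** *Suppose that $\mathcal G$ has no cut node. Then $y^\theta$ is link-additive if and only if $f_\theta\ge0$. In that case $f_\theta$ is the density in $\mathcal E$ of $-\xi$ for every $\xi$ that generates $y^\theta$.*

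*Proof.* Condition (i) of Theorem 3.4 holds with $S=V_o$. Induction in (4.1) shows that $V_o$ is concave and that $V_o-h$ is bounded. So $\partial_bV_o(t-se_b)$ is monotone in $s$ and has the same limit as the corresponding slope of $h$, namely one. This is condition (ii).

By Lemma 5.1 and Lemma 3.1 (ii), $f_\theta\,dt$ is the only finite signed measure that solves (3.3). Since $f_\theta$ is continuous, condition (iii) is equivalent to $f_\theta\ge0$. □

We call $\mathcal G$ *bottleneck-free* if every node other than $d$ has at least two outgoing links, and no node sends all its outgoing links to the same intermediate node. The first requirement is only a normalization. A node with one outgoing link can be merged into the head of that link, whose time is then added to the incoming links.

**Theorem 5.3.** *On a bottleneck-free acyclic network, $y^\theta$ is link-additive if and only if (4.3) holds.*

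*Proof.* Sufficiency is Theorem 4.2.

For necessity, let $v$ be any intermediate node. Every node other than $v$ and $d$ has an outgoing link that does not enter $v$. Following such links gives a path to $d$ that avoids $v$. In particular there is no cut node, and Theorem 5.2 applies.

Suppose that (4.3) fails, and let $v$ be the last node in the topological order at which it fails. Put
$$\kappa=\theta_v\Big/\sum_{a\in\mathrm{in}(v)}\theta_a<1 .$$
All later intermediate nodes satisfy (4.3). Hence $\theta_u\ge\theta_v$ for every node $u\ne d$ reachable from $v$.

We define two nonnegative flows. For each $a\in\mathrm{in}(v)$, both send $\kappa\theta_a$ units from $a^-$ to $d$.

- The flow $z^+$ uses paths that avoid $v$.
- The flow $z^-$ first uses link $a$. From $v$ onward it splits equally among the outgoing links of every node.

Then $z=z^+-z^-$ is a circulation and $z_v=-\theta_v$.

On a link $a\in\mathrm{in}(v)$ we have $z_a^-=\kappa\theta_a<\theta_a$. On any other link used by $z^-$ we have $z_a^-\le\theta_v/2<\theta_a$, because at most $\theta_v$ units pass through its tail. Thus $z_a>-\theta_a$ for all $a$, and (5.2) applies.

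The numerator of $\Phi(z)$ is finite, while $1/\Gamma(1+z_v/\theta_v)=1/\Gamma(0)=0$. Hence
$$\int_{\mathcal E}e^{-\langle z,t\rangle}f_\theta(t)\,dt=0 .$$
Since $f_\theta$ has integral one, it must be negative somewhere. By Theorem 5.2, $y^\theta$ is not link-additive. □

Condition (4.3) forces $\theta_v/\theta_o$ to be at least the number of paths from $o$ to $v$. We next show that exponential decay of the errors is not peculiar to the Gumbel distribution.

In a *Markovian loading* in the sense of Baillon and Cominetti (2008) [1], each node $v\ne d$ has a random vector $(\varepsilon_a)_{a\in\mathrm{out}(v)}$ with mean zero and a density. One sets $V_d=0$ and
$$V_v=E\min_{a\in\mathrm{out}(v)}(t_a+\varepsilon_a+V_{a^+}).$$
The flow at $v$ is split according to the probabilities of attaining this minimum.

Consider the network with layers $0,\dots,n+1$, where $n\ge2$. Layer $0$ is $\{o\}$, layer $n+1$ is $\{d\}$, and every other layer has three nodes. Each node has one link to each node of the next layer.

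**Proposition 5.4.** *Take a Markovian loading on this network with finite error variances. For $0\le i<n$, let $\sigma_i^2$ be the smallest value of $\operatorname{Var}(\varepsilon_a-\varepsilon_b)$ over distinct links $a,b$ leaving a common node of layer $i$. If the loading is link-additive, then*
$$\sigma_0^2\ \ge\ \tfrac18\big(\tfrac98\big)^{n-2}\sigma_{n-1}^2 .$$

*Proof.* Let $\xi$ generate the loading. Consider two paths $k,l$ that agree except on one pair of internally disjoint segments, which begin with links $a$ and $b$. Send the times of all links outside $k\cup l$ to $+\infty$.

At each node of $k\cup l$ with one remaining outgoing link $c$, that link is chosen with probability tending to one. The value of the node tends to $t_c$ plus the limiting value of $c^+$, because $E\varepsilon_c=0$. So the share of $a$ tends to
$$\Pr\{\varepsilon_a-\varepsilon_b<\langle\delta_l-\delta_k,t\rangle\}.$$
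Taking the same limit in (2.1) shows that
$$\langle\delta_k-\delta_l,\xi\rangle\text{ has the law of }\varepsilon_a-\varepsilon_b.\tag{5.4}$$

Fix $i\le n-2$, links $a,b$ attaining $\sigma_i^2$, and a path $l$ through $b$. In each layer $j=i+2,\dots,n$, label the two nodes outside $l$ by $\pm1$. For a sign vector $s=(s_j)$, let $k(s)$ follow $l$ to layer $i$, take $a$, and then visit the nodes labeled $s_j$. Put
$$F(s)=\langle\delta_{k(s)}-\delta_l,\xi\rangle .$$
Let $s^j$ denote $s$ with its $j$th sign reversed. By (5.4),
$$E[F(s)^2]=\sigma_i^2,\qquad E[(F(s)-F(s^j))^2]\ge\sigma_{j-1}^2 .$$

Whether $k(s)$ uses a given link depends on at most two signs. So $F(s)=\sum_{|I|\le2}F_I\prod_{j\in I}s_j$, with square integrable random coefficients $F_I$. Averaging over $s$ and using Parseval's identity gives
$$\sum_{j=i+2}^n\sigma_{j-1}^2\le4\sum_I|I|\,E[F_I^2]\le8\sum_IE[F_I^2]=8\sigma_i^2 .$$
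With $M_i=\sum_{j=i}^{n-1}\sigma_j^2$, this says that $\sigma_i^2\ge M_{i+1}/8$. Hence $M_i\ge\frac98M_{i+1}$, and
$$\sigma_0^2\ge\tfrac18M_1\ge\tfrac18\big(\tfrac98\big)^{n-2}\sigma_{n-1}^2 .\qquad\square$$

## 6 Examples

**Example 6.1 (grid network).** Take nodes $(i,j)$ with $0\le i,j\le n$, where $n\ge1$, and let $o=(0,0)$. Each node has links to $(i+1,j)$ and $(i,j+1)$, and links that leave the grid end at $d$. This network is bottleneck-free. By Theorem 5.3, the loading $y^\theta$ is link-additive exactly when
$$\theta_{i,j}\ge\theta_{i-1,j}+\theta_{i,j-1},$$
with missing terms read as zero. The smallest solution for a given $\theta_{0,0}$ is $\theta_{i,j}=\binom{i+j}{i}\theta_{0,0}$. The logit model violates the condition at $(1,1)$.

Now consider the discounted recursive logit model of Oyama and Hato (2017) [17], with discount factor $\beta\in(0,1]$. Multiply the value at $(i,j)$, and the times of the links leaving it, by $\beta^{i+j}$. The model then becomes (4.1) with $\theta_{i,j}=\theta\beta^{-(i+j)}$. So its sequential choices can be reproduced by travelers who see all link errors in advance and minimize the discounted perceived time if and only if $\beta\le1/2$.

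**Example 6.2 (a bottleneck).** Take one link from $o$ to $u$, two from $u$ to $v$, two from $v$ to $d$, and one from $o$ to $d$. This network has no cut node, but it is not bottleneck-free. Let $\theta_o=1$ and $\theta_u=\theta_v=\theta$. Then (4.3) fails at $v$ for every $\theta$.

Let $p$ be the probability of the link from $o$ to $u$, and put $q=2p-1\in(-1,1)$. Both $\partial_u$ and $\partial_v$ send $p$ to $-p(1-p)$ and annihilate the probabilities at $u$ and $v$. By (5.1),
$$f_\theta=\Big(\theta^2+2\theta q+\frac{3q^2-1}2\Big)\prod_aP_a=\Big(\frac32\Big(q+\frac{2\theta}3\Big)^2+\frac{\theta^2}3-\frac12\Big)\prod_aP_a .$$
By Theorem 5.2, the loading is link-additive exactly when $\theta\ge\sqrt{3/2}$. So the bottleneck-free hypothesis in Theorem 5.3 cannot be dropped, although Theorem 5.2 still gives the exact threshold.
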